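# Stochastic Extremum Seeking on a Quadratic Map: A Counterexample and a Short Proof of a Corrected Convergence Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**—The main theorem of Manzie and Krstic on stochastic extremum seeking (ES) asserts that, for a small constant gain, the state is near the minimizer of a quadratic map with high probability at all large times. We show that this is false as printed: on a globally quadratic map with Gaussian perturbations, the state diverges almost surely for every gain and every initial condition. We then give a short, self-contained proof of a corrected theorem for independent symmetric perturbations with uniformly integrable third moments. The infinite-horizon bound holds conditionally on the state not having left a tube of any fixed radius around the averaged trajectory, and the probability of leaving is bounded explicitly. The printed bound follows if the iterates are bounded uniformly in the gain, or are projected onto a compact convex set containing the minimizer. Finally, the same method gives the conditional steady state second moments for Gaussian perturbations, to first order in the gain.

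**Index Terms**—Extremum seeking (ES), quasi-stationarity, stochastic approximation.

## I. INTRODUCTION

Extremum seeking minimizes an unknown map $y$ by perturbing its input and correlating the perturbation with the measured output. Manzie and Krstic [10] replaced the traditional sinusoidal perturbation by a random sequence $v_k$. This gives the following recursion in $\mathbb R^N$, with constant gain $\beta>0$ and deterministic $x_0$:

$$x_{k+1}=x_k-\beta v_k\,y(x_k+v_k).\tag{1}$$

**Assumption 1.1:** The components $v_{i,k}$ are independent over $i$ and $k$. Each is symmetric about zero and has variance $\sigma_i^2\in(0,\infty)$.

For a quadratic map with minimizer at the origin, Theorem 1 of [10] states that for each $x_0$, all sufficiently small $\beta$ and every $\rho>0$,

$$\limsup_{k\to\infty}P(\|x_k\|>\rho)\le C(\beta),\qquad C(\beta)\to0\ \text{ as }\beta\to0.\tag{2}$$

The proof there is a reference to a general theorem on adaptive algorithms [1].

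*This statement cannot be proved at its printed strength, because it is false.* The left side of (2) equals one for every $\beta>0$ when the map is globally quadratic and the perturbations are Gaussian. The same happens for $y(x)=x^2+1$ with perturbations $\pm1$ (Theorem 2 below). We instead prove (2) with the probability conditioned on no escape having occurred (Theorem 1). The only added hypothesis concerns third moments. For identically distributed perturbations it is exactly what is needed to define the averaged system of [10].

The related work falls into three groups. The first is averaging theory. Liu and Krstic [9] treat locally Lipschitz recursions that are bounded in an ergodic perturbation, by comparison with both a continuous and a discrete averaged system. Their setting is broader than ours in several respects, but their conclusions concern finite horizons that grow as the gain decreases.

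The second concerns one-measurement simultaneous perturbation stochastic approximation (SPSA) [13], which closely resembles (1). Lauand and Meyn observed its instability numerically [7] and removed it by making the perturbation amplitude depend on the state [7], [8]. For $y(x)=x^2$ and Bernoulli perturbations, [8, Prop. 1] shows that a sufficiently large state doubles at every step. It also shows divergence with positive probability for suitably vanishing amplitudes. This does not contradict (2), where the amplitude is fixed and $\beta$ is chosen after $x_0$. Our Theorem 2 uses the same doubling mechanism, a version of which is known for Euler schemes with superlinear coefficients [5].

The third is quasi-stationarity. Conditioning on survival is the standard way to describe a process that eventually escapes. Concentration of the conditioned laws near attractors is studied in [3], [11], and Lyapunov criteria for such laws are given in [2].

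Our proof uses no result from these theories. It combines the familiar mean square recursion of stochastic gradient descent (e.g., [12]) and a stopped Lyapunov estimate in the style of [6] with one observation: *discarding the paths that escape cannot increase the mean square error.*

## II. CONDITIONAL CONVERGENCE OF THE ES ALGORITHM

We take the map of [10] and shift its minimizer to the origin.

**Assumption 2.1:** For all $x\in\mathbb R^N$,

$$y(x)=x^TAx+y_{\min},\qquad A=\operatorname{diag}[A_1,\dots,A_N],\quad A_i>0.\tag{3}$$

**Assumption 2.2:** The random variables $\|v_k\|^3$, $k\ge0$, are uniformly integrable.

For identically distributed perturbations, Assumption 2.2 says that $\mathbb E\|v_0\|^3<\infty$. Without this, the term $\mathbb E(v_kv_k^TAv_k)$ in [10, eq. (3)] is undefined.

### A. The Averaged System and the Error

Let $d_i=A_i\sigma_i^2$, $m=\min_i d_i$, $\Sigma_d=\operatorname{diag}[d_1,\dots,d_N]$ and $D=I-2\beta\Sigma_d$. The terms of $v_k\,y(x+v_k)$ that are odd in $v_k$ have mean zero. Hence, for each fixed $x$,

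$$\mathbb E\big(v_k\,y(x+v_k)\big)=2\mathbb E(v_kv_k^T)Ax=2\Sigma_dx.\tag{4}$$

The averaged trajectory is therefore $\bar x_k=D^kx_0$. Throughout this section we impose the gain condition of [10], namely $\beta<0.5/\max_i d_i$. It gives $\|D\|=1-2m\beta\in(0,1)$, so $\|\bar x_k\|\le\|x_0\|$ and $\bar x_k\to0$.

The error $z_k=x_k-\bar x_k$ satisfies $z_0=0$ and

$$z_{k+1}=Dz_k-\beta w_k,\qquad w_k=v_k\,y(x_k+v_k)-2\Sigma_dx_k.\tag{5}$$

By (4), $w_k$ has mean zero given $\mathcal F_k=\sigma(v_0,\dots,v_{k-1})$.

Fix any radius $r>0$, however large, and define the escape time

$$\tau=\inf\{k:\|z_k\|>r\}.$$

Whenever $\|x_k\|\le\|x_0\|+r$, and in particular on $\{\tau>k\}$, we have $\|w_k\|\le W_k:=K(1+\|v_k\|^3)$. The constant $K$ does not depend on $\beta$ or $k$. Put

$$\varepsilon(\beta)=\sup_k\mathbb E\big(W_k\min(\beta W_k,3r)\big).\tag{6}$$

**Remark 1:** For every $\ell>0$, we have $\varepsilon(\beta)\le\beta\ell^2+3r\sup_k\mathbb E(W_k1_{\{W_k>\ell\}})$. Assumption 2.2 thus gives $\varepsilon(\beta)\to0$ as $\beta\to0$. If the sixth moments are bounded, as in the Gaussian case, then $\varepsilon(\beta)\le\beta\sup_k\mathbb EW_k^2=O(\beta)$.

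### B. The True System

**Theorem 1:** Let Assumptions 1.1, 2.1 and 2.2 hold, and fix $x_0$ and $r>0$. Let $\beta<0.5/\max_id_i$ be small enough that $\varepsilon(\beta)<2mr^2$. Then for every $k$ we have $P(\tau>k)>0$ and

$$\mathbb E\big(\|z_k\|^2\mid\tau>k\big)\le\frac{\varepsilon(\beta)}{2m},\qquad P(\tau\le k)\le\frac{k\beta\,\varepsilon(\beta)}{r^2}.\tag{7}$$

Consequently, for every $\rho>0$,

$$\limsup_{k\to\infty}P\big(\|x_k\|>\rho\mid\tau>k\big)\le C(\beta):=\frac{\varepsilon(\beta)}{2m\rho^2},\tag{8}$$

and $C(\beta)\to0$ as $\beta\to0$.

*Proof:* Write $\varepsilon=\varepsilon(\beta)$ and $V(z)=\min(\|z\|^2,r^2)$. For $\|u\|\le r$ and any vector $h$,

$$V(u-h)\le\|u\|^2-2u^Th+\|h\|\min(\|h\|,3r).\tag{9}$$

Indeed, the right side equals $\|u-h\|^2$ if $\|h\|\le3r$, and is at least $r\|h\|>r^2$ otherwise. Take $u=Dz_k$ and $h=\beta w_k$. The middle term has conditional mean zero, so on $\{\tau>k\}$,

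$$\mathbb E\big(V(z_{k+1})\mid\mathcal F_k\big)\le(1-2m\beta)\|z_k\|^2+\beta\varepsilon.\tag{10}$$

We prove $P(\tau>k)>0$ and the first bound in (7) by induction. Both hold at $k=0$. If they hold at $k$, then (10) gives

$$\mathbb E\big(V(z_{k+1})\mid\tau>k\big)\le(1-2m\beta)\frac{\varepsilon}{2m}+\beta\varepsilon=\frac{\varepsilon}{2m}<r^2.$$

On the paths with $\tau=k+1$, the variable $V(z_{k+1})$ takes its maximum value $r^2$. These paths therefore have conditional probability less than one, and discarding them cannot increase the mean. On the remaining paths $V(z_{k+1})=\|z_{k+1}\|^2$. This completes the induction.

By (10) again, $\mathbb EV(z_{\min(k,\tau)})$ starts at zero and grows by at most $\beta\varepsilon$ per step. It is at least $r^2P(\tau\le k)$, which proves the second bound in (7). Finally, (8) follows from the first bound, Chebyshev's inequality and $\bar x_k\to0$. ■

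**Remark 2:** The proof uses $y$ only at the points $x_k+v_k$ with $k<\tau$. If $\|v_k\|\le b$ for all $k$, it is enough that (3) hold on the ball of radius $\|x_0\|+r+b$. In this sense Theorem 1 also covers locally quadratic maps.

### C. Unconditional Bounds

**Corollary 1:** Let Assumptions 1.1, 2.1 and 2.2 hold.

1. If there is an $R>0$ such that $\sup_k\|x_k\|\le R$ almost surely for all small $\beta$, then (2) holds as printed.
2. If each update (1) is followed by Euclidean projection onto a fixed compact convex set containing $x_0$ and the minimizer, then (2) holds as printed.
3. For the unmodified recursion, $P(\|x_k\|>\rho)\to0$ as $\beta\to0$ along any times $k=k(\beta)$ with $k\beta\to\infty$ and $k\beta\varepsilon(\beta)\to0$. Such times always exist. For Gaussian perturbations they include the range $\beta^{-1}\ll k\ll\beta^{-2}$.

*Proof:* For 1), take $r=R+\|x_0\|$. Then $\tau=\infty$ almost surely, and (8) is (2).

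For 2), take $r$ so that the set lies in the ball of radius $r$. The projection is nonexpansive and fixes the origin, so $\|x_{k+1}\|^2\le V(Dx_k-\beta w_k)$. By (9),

$$\mathbb E\|x_{k+1}\|^2\le(1-2m\beta)\mathbb E\|x_k\|^2+\beta\varepsilon(\beta).$$

Thus $\limsup_k\mathbb E\|x_k\|^2\le\varepsilon(\beta)/2m$, and Chebyshev's inequality applies.

For 3), we have $\|\bar x_k\|\le e^{-2mk\beta}\|x_0\|\le\rho/2$ for small $\beta$. Then (7) gives $P(\|x_k\|>\rho)\le4C(\beta)+k\beta\varepsilon(\beta)/r^2$. The statements about the available times follow from Remark 1. ■

Projection is a standard safeguard for one-measurement gradient estimates; see [4].

## III. FAILURE OF THE BOUND WITHOUT CONDITIONING

We now show that the conditioning in (8) cannot in general be removed.

**Assumption 3.1:** The $v_k$ are identically distributed, and there is an $L>0$ such that $P(\|v_0\|\le t)\le Lt$ for all $t>0$.

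This holds for Gaussian, uniform and Bernoulli $\pm1$ perturbations.

**Theorem 2:** Let Assumptions 1.1, 2.1 and 3.1 hold. Suppose that either (a) $y_{\min}>0$, or (b) $v_0$ has unbounded support. Then $\|x_k\|\to\infty$ almost surely, for every $\beta>0$ and every $x_0$. In particular, $P(\|x_k\|>\rho)\to1$ for every $\rho$, and (2) fails.

*Proof:* Let $a=\min_iA_i$, and take $M>0$ with $aM^2\ge8|y_{\min}|$. Suppose that $s=\|x_k\|\ge M$ and

$$\frac{24}{a\beta s}\le\|v_k\|\le\frac s2.\tag{11}$$

Then $y(x_k+v_k)\ge as^2/4-|y_{\min}|\ge as^2/8$. The step in (1) has length at least $3s$, so $\|x_{k+1}\|\ge2s$.

By Assumption 3.1 and Markov's inequality, (11) fails with conditional probability at most $B/s$, where $B=24L/(a\beta)+2\mathbb E\|v_0\|$. Summing over the time of the first failure shows that, from any state of norm at least $M$, the norm at least doubles at every step with probability at least

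$$1-\sum_{j\ge0}\frac{B}{2^jM}=1-\frac{2B}{M}.$$

Next we show that the level $M$ is reached almost surely. It suffices to find $n$ and $p>0$ such that, from every state of norm less than $M$, it is reached within $n$ steps with probability at least $p$.

In case (b), $n=1$ works. This is because $\|x-\beta v\,y(x+v)\|\to\infty$ as $\|v\|\to\infty$, uniformly over $\|x\|<M$.

In case (a), let $c=1/(2L)$. By Assumption 3.1 and symmetry, the event $\{\|v_k\|>c,\ x_k^Tv_k\le0\}$ has conditional probability at least $1/4$. On this event, $y\ge y_{\min}>0$ gives

$$\|x_{k+1}\|^2\ge\|x_k\|^2+(\beta c\,y_{\min})^2.$$

So we may take any integer $n\ge M^2/(\beta c\,y_{\min})^2$ and $p=4^{-n}$.

The strong Markov property now gives $P(\|x_k\|\to\infty)\ge1-2B/M$. Letting $M\to\infty$ completes the proof. ■

**Remark 3:** Theorem 2 applies to both static examples plotted in [10, Sec. V]. This is consistent with the convergence seen there. By Theorem 1, for small gains the state typically approaches the minimizer long before it escapes.

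**Remark 4:** Condition (a) cannot be weakened to $y_{\min}\ge0$. For $y(x)=x^2$, $v_k=\pm1$ and $\beta\le1/2$, the interval $[-1,1]$ is invariant [8, Prop. 1(iii)]. For $|x_0|\le1$, part 1) of Corollary 1 then proves (2).

## IV. CONDITIONAL STEADY STATE FOR GAUSSIAN PERTURBATIONS

The steady state results of [10, Theorems 2–5] also need correction. They assume, for all $k$, either that $\mathbb E(x_k^4)\ge\mathbb E(x_k^8)$ in the scalar case, or that $\mathbb E(x_{i,k}^2)\ge\mathbb E(x_{i,k}^4)$ for all $i$. By the Cauchy–Schwarz inequality, either condition keeps $\mathbb E\|x_k\|^2$ bounded. Theorem 2 and Fatou's lemma show instead that $\mathbb E\|x_k\|^2\to\infty$. These hypotheses are therefore never satisfied on a globally quadratic map. After conditioning, no such hypothesis is needed.

**Theorem 3:** Let Assumptions 1.1 and 2.1 hold with Gaussian perturbations, and fix $x_0$ and $r>0$. Put $\mu_i=\mathbb E\big(v_{i,0}^2\,y(v_0)^2\big)/(4d_i)$. Then, as $\beta\to0$,

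$$\limsup_{k\to\infty}\Big\|\mathbb E\big(x_kx_k^T\mid\tau>k\big)-\beta\operatorname{diag}[\mu_1,\dots,\mu_N]\Big\|=O(\beta^2).\tag{12}$$

**Remark 5:** For $N=1$,

$$\beta\mu_1=\frac{\beta\,(15A^2\sigma^4+6Ay_{\min}\sigma^2+y_{\min}^2)}{4A}.$$

Up to $O(\beta^2)$, this is the value predicted in [10, Theorem 2].

*Proof of Theorem 3:* Write $\mathbb E_k=\mathbb E(\,\cdot\mid\tau>k)$. All constants below are independent of $k$ and of small $\beta$.

We first bound the sixth moment. Taylor's formula gives

$$\|u-h\|^6\le\|u\|^6-6\|u\|^4u^Th+120\big(\|u\|^4\|h\|^2+\|h\|^6\big).$$

Hence, on $\{\tau>k\}$,

$$\begin{aligned}\mathbb E\big(\|z_{k+1}\|^6\mid\mathcal F_k\big)&\le(1-2m\beta)\|z_k\|^6+c_1\beta^2\|z_k\|^4+c_1\beta^6\\&\le(1-m\beta)\|z_k\|^6+c_2\beta^4.\end{aligned}$$

The second line follows by treating $\|z_k\|^2\ge c_1\beta/m$ and its complement separately. Conditioning further on $\|z_{k+1}\|\le r$ cannot increase the mean of $\|z_{k+1}\|^6$. Induction, as in Theorem 1, therefore gives

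$$\mathbb E_{k+1}\|z_{k+1}\|^6\le\mathbb E_k\|z_{k+1}\|^6\le c_2\beta^3/m.\tag{13}$$

Let $S_k=\mathbb E_k(z_kz_k^T)$ and $p_k=P(\tau=k+1\mid\tau>k)$. Then

$$\mathbb E_k(z_{k+1}z_{k+1}^T)=(1-p_k)S_{k+1}+\mathbb E_k\big(z_{k+1}z_{k+1}^T1_{\{\tau=k+1\}}\big).$$

We have $\|S_{k+1}\|\le r^2$, and $\|z_{k+1}\|>r$ on $\{\tau=k+1\}$. So the left side differs from $S_{k+1}$ by at most $2r^{-4}\mathbb E_k\|z_{k+1}\|^6$, which is $O(\beta^3)$ by (13). Combining this with (5) yields

$$S_{k+1}=DS_kD+\beta^2\mathbb E_k\,G(x_k)+O(\beta^3),$$

where $G$ is the matrix polynomial defined by $G(x_k)=\mathbb E(w_kw_k^T\mid\mathcal F_k)$.

Changing the signs of both $x_k$ and $v_k$ changes the sign of $w_k$. Thus $G$ is even, and $G(x)=G(0)+O(\|x\|^2)$ on bounded sets. By (7), Remark 1 and $\bar x_k\to0$, we have $\mathbb E_k\|x_k\|^2=O(\beta)$ for all $k\ge k_0(\beta)$. For these $k$,

$$S_{k+1}=DS_kD+\beta^2G(0)+O(\beta^3).\tag{14}$$

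The matrix $G(0)=\mathbb E\big(v_0v_0^Ty(v_0)^2\big)$ is diagonal, since each component of $v_0$ is symmetric and independent of the others.

Entry $(i,j)$ of (14) is a scalar recursion with multiplier $1-\theta_{ij}$, where

$$\theta_{ij}=2\beta(d_i+d_j)-4\beta^2d_id_j\in[2m\beta,1).$$

Its limit points lie within $O(\beta^2)$ of $\beta^2G_{ij}(0)/\theta_{ij}$. This value is zero for $i\ne j$, and is $\beta\mu_i+O(\beta^2)$ for $i=j$. Finally, $\mathbb E_k(x_kx_k^T)-S_k\to0$, because $\bar x_k\to0$ and $\|z_k\|\le r$ on $\{\tau>k\}$. ■

## V. FURTHER WORK

We have not determined exactly when (2) holds for bounded perturbations with $y_{\min}\le0$. We also have not treated the loop with actuator dynamics and a washout filter. Its stability is deduced from (2) in [10, Remark 7] and should be re-examined.
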